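# SOLVING COMMON FIXED POINT PROBLEMS WITH NONSUMMABLE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inexact products of nonexpansive mappings whose exact orbits are asymptotically regular. In complete separable metric spaces we replace summability of the errors by a three-series condition. For independent errors in a separable Banach space this condition is necessary if countable families of mappings are admitted. We then consider errors in a finite-dimensional subspace of a Hilbert space and find nonsummable sequences which are tolerated by a whole class of problems at once. For finite families with a common fixed point, an arbitrary given control and martingale errors of size $n^{-1}(\log n)^{-\beta}$, the critical exponent is $\beta=1/2$. For periodic controls and noise-like errors of size $n^{-\alpha}$, with no fixed point assumed, it is $\alpha=6/7$.

**Keywords:** approximate fixed point, infinite product, nonexpansive mapping, nonsummable errors.

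**MSC:** 47H09, 47H10, 47J26, 60G42.

## 1 Introduction

Summability has been the standard assumption on computational errors in fixed point iterations since Ostrowski's work on strict contractions [11]. His result was extended to nonexpansive mappings with convergent iterates in [4], and to asymptotically regular ones in [14]. Our starting point is the recent version for common fixed point problems due to Reich and Zaslavski [15].

Let $(X,\rho)$ be a metric space and let $\{T_i\}_{i\in I}$ be a finite or countable family of nonexpansive self-mappings of $X$. A *control* is a mapping $r:\{0,1,\dots\}\to I$. It is *admissible* if for each $i\in I$ there is $N_i$ such that $i\in r(\{n,\dots,n+N_i-1\})$ for all $n$. An *exact orbit* is a sequence $\{y_n\}_{n\ge k}$, starting at any time $k$, with $y_{n+1}=T_{r(n)}y_n$. Consider the following property.

**(P)** Every exact orbit satisfies $\rho(y_n,y_{n+1})\to0$.

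**Theorem 1** ([15, Theorem 4]). *Let $X$ be complete, $I$ finite and $r$ admissible, and let (P) hold. If $\sum_n\rho(x_{n+1},T_{r(n)}x_n)<\infty$, then*

$$\rho(x_n,x_{n+1})\to0\quad\text{and}\quad\rho(x_n,T_ix_n)\to0\ \text{ for each } i\in I.\tag{1}$$

Summability is also assumed in recent work on countable families [2] and, in conditional form, in [5]. Nonsummable errors have been handled by requiring uniform convergence of exact orbits on bounded sets [13], or by regularizing the problem [9]. In stochastic approximation, square-summable unbiased noise is classical [7, 16], and exact deterministic noise conditions are known [17]. For the stochastic Krasnosel'skiĭ–Mann iteration, see [3, 6]. These stochastic approximation results rely on a solution and on averaging or attraction to it, none of which is available in Theorem 1.

We go beyond summability in three ways.

- Theorem 2 contains Theorem 1. It admits random controls with unbounded gaps and errors which satisfy a three-series condition. Theorem 3 is a converse for independent errors in separable Banach spaces.
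- The exceptional null set in Theorem 2 depends on the mappings. Theorem 4 removes this dependence for finite families with a common fixed point in Hilbert space, under any given control. It covers finite-dimensional martingale errors of size $n^{-1}(\log n)^{-\beta}$ with $\beta>1/2$. By Theorem 5, it fails for $\beta\le1/2$.
- For periodic controls in Hilbert space, Theorem 6 needs neither randomness nor a fixed point. It covers finite-dimensional noise-like errors of order $\alpha>6/7$, such as $n^{-0.9}\cos(2\pi\sqrt2\,n^2)v$. By Theorem 7, the number $6/7$ cannot be lowered.

To our knowledge, these results are new. We use Kirszbraun's theorem [8]: a nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space. All normed spaces are real, and $C,c$ denote positive constants which may change from line to line.

## 2 Common fixed point problems with random errors

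Call $\{x_n\}$ *shadowed* if for each $\epsilon>0$ there is an exact orbit $\{y_n\}_{n\ge k}$ with $\rho(x_n,y_n)\le\epsilon$ for all $n\ge k$. This is the notion of an almost-orbit [1, 10].

**Lemma 1.** *If (P) holds and $\{x_n\}$ is shadowed, then $\rho(x_n,x_{n+1})\to0$ and, for each $N$,*

$$\max_{n\le j<n+N}\rho(x_n,T_{r(j)}x_n)\to0.$$

*In particular, (1) holds if $r$ is admissible.*

*Proof.* Both limits hold for exact orbits, because $\rho(y_n,T_{r(j)}y_n)\le2\rho(y_n,y_j)+\rho(y_j,y_{j+1})$. Passing to a sequence within distance $\epsilon$ changes both quantities by at most $2\epsilon$. □

Let $X$ be complete and separable, and let $x_n$ and $r(n)$ be adapted to a filtration $\{\mathcal F_n\}$. Put $\hat x_n=T_{r(n)}x_n$, and let $\mu_n$ be the conditional law of $x_{n+1}$ given $\mathcal F_n$. Set $D_n(x,z)=\rho(x,z)-\rho(\hat x_n,z)$ if $\rho(x,\hat x_n)\le1$, and $D_n(x,z)=0$ otherwise. For $t>0$ define

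$$p_n(t)=\mu_n\{x:\rho(x,\hat x_n)>t\},$$

$$b_n(t)=\sup_z\Big(\int D_n(x,z)\,d\mu_n(x)\Big)^+,\qquad q_n(t)=\sup_z\int D_n(x,z)^2\,d\mu_n(x).$$

The suprema are over all $z$ with $\rho(\hat x_n,z)>t$, and $\sup\emptyset=0$. They are measurable, since $z$ may be restricted to a countable dense set.

**Theorem 2.** *Assume that for each $t>0$, almost surely,*

$$\sum_n p_n(t)<\infty,\qquad\sum_n b_n(t)<\infty,\qquad\sum_n q_n(t)<\infty.\tag{2}$$

*Then $\{x_n\}$ is almost surely shadowed. Assume, in addition, that (P) holds almost surely and that for each $i\in I$ there is $N_i$ such that, almost surely,*

$$\liminf_{n\to\infty}\mathbb P\big(i\in r(\{n,\dots,n+N_i-1\})\mid\mathcal F_n\big)>0.\tag{3}$$

*Then (1) holds almost surely.*

*Proof.* Fix $t\in(0,1)$ and a smooth nondecreasing function $\psi$ which equals $0$ on $[0,2t]$ and $1$ on $[3t,\infty)$. For a suitable $C$, put $\beta_n=C(p_n(t)+b_n(t)+q_n(t))$. We claim that

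$$\int\psi(\rho(x,z))\,d\mu_n(x)\le\psi(\rho(\hat x_n,z))+\beta_n,\qquad z\in X.\tag{4}$$

Put $a=\rho(\hat x_n,z)$. If $a\le t$, the integrand vanishes unless $\rho(x,\hat x_n)>t$. If $a>t$, we use $\psi(a+D)\le\psi(a)+\psi'(a)D+CD^2$ and the fact that $\mu_n\{\rho(x,\hat x_n)>1\}\le p_n(t)$. This proves (4).

Let $\{y_n\}_{n\ge k}$ be the exact orbit with $y_k=x_k$, and put $Y_n=\psi(\rho(x_n,y_n))$. The point $y_{n+1}$ is $\mathcal F_n$-measurable and $\rho(\hat x_n,y_{n+1})\le\rho(x_n,y_n)$. By (4),

$$\mathbb E(Y_{n+1}\mid\mathcal F_n)\le Y_n+\beta_n,\qquad Y_k=0.$$

Given $\epsilon>0$, let $\tau$ be the first $n\ge k$ with $Y_n=1$ or $\sum_{j=k}^n\beta_j>\epsilon$. Then $\mathbb EY_{n\wedge\tau}\le\epsilon$, whence

$$\mathbb P\Big(\sup_{n\ge k}\rho(x_n,y_n)>3t\Big)\le\epsilon+\mathbb P\Big(\sum_{j\ge k}\beta_j>\epsilon\Big).$$

By (2), the left-hand side tends to $0$ as $k\to\infty$. Taking $t=1/2,1/3,\dots$, we obtain the first assertion.

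Now fix $i$ and $\epsilon>0$. Let $A_n=\{\rho(x_n,T_ix_n)>\epsilon\}$, let $B_n$ be the event in (3), and put $E_k=\bigcup_{n\ge k}(A_n\cap B_n)$. By Lemma 1, almost every sample point lies outside some $E_k$. For $n\ge k$,

$$1_{A_n}\mathbb P(B_n\mid\mathcal F_n)\le\mathbb P(E_k\mid\mathcal F_n),$$

and the right-hand side tends to $1_{E_k}$ by Lévy's zero–one law. In view of (3), almost surely only finitely many $A_n$ occur. Together with Lemma 1, this gives (1). □

To recover Theorem 1, restrict the mappings to the closed separable invariant set generated by $\{x_n\}$. An error of size $\epsilon_n$ gives $p_n(t)\le\epsilon_n/t$ and $b_n(t),q_n(t)\le\epsilon_n$.

In a normed space we write

$$x_{n+1}=T_{r(n)}x_n+e_{n+1}.\tag{5}$$

In a Hilbert space, $\|z+e\|-\|z\|\le(2\langle z,e\rangle+\|e\|^2)/(2\|z\|)$. Hence (2) holds there whenever

$$\sum_n\Big(\|\mathbb E(e_{n+1}\mid\mathcal F_n)\|+\mathbb E(\|e_{n+1}\|^2\mid\mathcal F_n)\Big)<\infty.$$

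For independent errors and their natural filtration, the series (2) are nonrandom and depend only on the laws of the errors. As in Kolmogorov's three-series theorem, they then give an exact criterion.

**Theorem 3.** *Let $\{e_n\}$ be independent random vectors in a separable Banach space $X$. Assume that (2) fails for some $t>0$. Then there are an at most countable family of nonexpansive self-mappings of $X$ fixing $0$ and an admissible nonrandom control such that every exact orbit is eventually $0$, while for each $x_0$ the sequence (5) almost surely violates (1).*

*Proof.* If $\sum_n\mathbb P(\|e_n\|>s)=\infty$ for some $s>0$, the single mapping $T=0$ suffices, by the Borel–Cantelli lemma. Assume that all these series converge. Put

$$e_n'=e_n1_{\{\|e_n\|\le1\}},\qquad d_n(z)=\|z+e'_n\|-\|z\|,\qquad w_n=\sup_{\|u\|=1}\log\mathbb E\exp d_n(tu).$$

For a unit vector $u$, the function $s\mapsto d_n(su)$ is nonincreasing on $[0,\infty)$. Jensen's inequality gives $\|\mathbb Ee_n'\|\le w_n\le1$, and $|\mathbb Ed_n(z)|\le w_n$ for $\|z\|\ge t$. Since $\exp d\ge1+d+(d^+)^2/2$, we also have $\mathbb E(d_n(z)^+)^2\le6w_n$ for such $z$. Finally, $d_n(z)+d_n(-z)\ge0$, so that $\mathbb Ed_n(z)^2\le12w_n$. The failure of (2) therefore implies $\sum_nw_n=\infty$.

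Choose unit vectors $u_n$ with $\log\mathbb E\exp d_n(tu_n)\ge3w_n/4$. Put $u=u_1$, and let $\varphi$ be a linear functional with $\|\varphi\|=\varphi(u)=1$. Our mappings are

$$A_jx=\|x\|u_j\quad(j\ge1),\qquad Bx=-\varphi(x)^+u.$$

Since $B^2=0$, we have $\|x\|\le2\|x-Bx\|$. It thus suffices to arrange that $\|x_n\|>t$ infinitely often.

Write $S_n=T_{r(n-1)}$. Divide the steps $n\ge1$ into blocks of twelve, and each block into three groups of four consecutive steps. In the $l$-th block select a group with the least sum of the $w_n$. In that group apply $A_j,A_1,B,A_1$, in this order, where $2^{j-1}$ is the largest power of two dividing $l$. At each of the other eight steps apply $S_n=A_n$. In certain *reset blocks*, specified below, replace the last $A_1$ of the selected group by $B$. The control is admissible, and a reset block sends every exact orbit to $0$.

Consider a run of blocks without resets which begins at step $k$, and use the errors $e_n'$ during this run. Each $S_n$ has the form $S_nx=f_n(x)g_n$, where $f_n$ is $\|\cdot\|$ or $\varphi^+$, $\|g_n\|=1$ and $f_{n+1}(g_n)=1$. The numbers $a_n=f_n(x_{n-1})\le\|x_{n-1}\|$ satisfy

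$$a_{n+1}=f_{n+1}(a_ng_n+e_n')\le a_n+1.$$

Put $\gamma_n=-w_n$ in the selected groups and $\gamma_n=3w_n/4$ elsewhere. On $\{a_n\le t\}$ we have

$$\mathbb E\big(\exp(a_{n+1}-a_n)\mid e_1,\dots,e_{n-1}\big)\ge\exp\gamma_n.$$

This follows from Jensen's inequality in the selected groups, and from $d_n(a_nu_n)\ge d_n(tu_n)$ elsewhere. The sum of the $\gamma_n$ over a block is at least one sixth of the sum of the $w_n$. Hence $\Gamma_n=\sum_{k\le j<n}\gamma_j\ge-4$, and $\Gamma_n\ge t+1$ for some $n$ if the run is long enough.

Condition on $e_1,\dots,e_{k-1}$, and let $\tau$ be the first $j\ge k$ with $a_j>t$. If $a_k\le t$, then $\exp(a_{j\wedge\tau}-\Gamma_{j\wedge\tau})$ is a submartingale. For the above $n$ this gives

$$1\le\exp(t+5)\,\mathbb P(\tau\le n)+\exp(-1).$$

Thus, whatever the past, $\tau\le n$ with probability at least $\frac12\exp(-t-5)$. After such a run, insert a reset block and begin a new run. By the conditional Borel–Cantelli lemma, the level $t$ is almost surely exceeded in infinitely many runs. Almost surely $e_n=e_n'$ for all large $n$, so the same is true of the sequence (5). □

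For nonrandom errors parallel to a unit vector $v$, we may take $u_n=\pm v$, and then three mappings suffice. So no such nonsummable sequence is tolerated under all admissible controls at once. We next show that the situation changes when the control is given in advance.

## 3 Arbitrary controls in Hilbert space

From now on $H$ is a Hilbert space and $I=\{1,\dots,m\}$. Call a sequence $\{e_n\}$ *harmless* for given mappings and a given control if every sequence which satisfies (5) for all large $n$ is shadowed. Adding a summable sequence preserves this property: two solutions which agree at time $k$ stay within the $k$-th tail of the added series. By Lemma 1, Theorem 1 remains true for harmless errors.

If $T$ is nonexpansive, $a^+=Ta+e$ and $b^+=Tb+f$, then expanding $\|(a^+-b^+)-(e-f)\|^2$ gives

$$\|a^+-b^+\|^2\le\|a-b\|^2+2\langle a^+-b^+,e-f\rangle.\tag{6}$$

The next lemma limits the correlation between a family of exact orbits and the signs which label it. The use of Bernstein's inequality to isolate the first Walsh level is borrowed from the theory of $K$-convexity [12].

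**Lemma 2.** *Let $K\ge2$, and let $z_1,\dots,z_K$ map $\{-1,1\}^K$ into the unit ball of $H$. Assume that $\|z_k(\omega)-z_k(\omega')\|$ is nonincreasing in $k$ for all $\omega,\omega'$. Then, for uniformly distributed $\omega$ and an absolute constant $C$,*

$$\sum_{k=1}^K\|\mathbb E\,\omega_kz_k(\omega)\|\le C\sqrt K\log K.$$

*Proof.* Write $z_k(\omega)=\sum_S\hat z_k(S)\prod_{j\in S}\omega_j$, so that $\sum_S\|\hat z_k(S)\|^2\le1$. Put $F(k,j)=\|\hat z_k(\{j\})\|^2$.

Fix $t\in[-1,1]^K$. For $|\lambda|\le1$, let $\omega_j'=\omega_j\eta_j$, where the $\eta_j$ are independent signs with means $\lambda t_j$, independent of $\omega$. Then

$$Q_k(\lambda):=\tfrac12\mathbb E\|z_k(\omega)-z_k(\omega')\|^2=\sum_S\|\hat z_k(S)\|^2\Big(1-\lambda^{|S|}\prod_{j\in S}t_j\Big)$$

lies in $[0,2]$ and is nonincreasing in $k$. Hence $\|Q(\lambda)\|_V\le2$, where $\|q\|_V=|q_K|+\sum_{k<K}|q_{k+1}-q_k|$.

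Delete the terms of degree greater than $d=\lceil\log_2K\rceil$. For $|\lambda|\le1/2$, this changes each coordinate by at most $1/K$, so the resulting polynomial has norm at most $4$. Bernstein's inequality states that $|P'(0)|\le2d\max_{[-1/2,1/2]}|P|$ for real polynomials of degree at most $d$. Applying it after composition with linear functionals, we get $\|Q'(0)\|_V\le8d$.

Now $Q_k'(0)=-\sum_jt_jF(k,j)$. Taking $t_j=\cos j\theta$ and $t_j=\sin j\theta$, we see that $q_k(\theta)=\sum_je^{\mathrm ij\theta}F(k,j)$ satisfies $\|q(\theta)\|_V\le16d$. By partial summation,

$$\sum_kF(k,k)=\frac1{2\pi}\int_{-\pi}^{\pi}\sum_ke^{-\mathrm ik\theta}q_k(\theta)\,d\theta\le\frac{8d}{\pi}\int_{-\pi}^{\pi}\min\Big\{K,\frac\pi{|\theta|}\Big\}\,d\theta\le C\log^2K.$$

The Cauchy–Schwarz inequality completes the proof. □

**Theorem 4.** *Let $r$ be any nonrandom control with values in $\{1,\dots,m\}$. Let $\{e_n\}$ be martingale differences in a finite-dimensional subspace of $H$. Assume that $\|e_n\|\le\sigma_n$, where the positive numbers $\sigma_n$ are nonincreasing and*

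$$\sum_{n\ge3}\sigma_n\frac{\log\log n}{\sqrt{\log n}}<\infty.\tag{7}$$

*Then almost every realization of $\{e_n\}$ is harmless, under the control $r$, simultaneously for all nonexpansive $T_1,\dots,T_m:H\to H$ with a common fixed point.*

*Proof.* Let $L$ run through the large powers of two, and put

$$K=\Big\lfloor\frac{\log L}{4\log(4m)}\Big\rfloor,\qquad\theta_L=L\sigma_L\frac{\log K}{\sqrt K}.$$

By (7), $\sum_L\theta_L<\infty$. In particular, $L\sigma_L\le\sqrt K$ for large $L$.

We claim that almost surely the following holds for all large $L$. For all nonexpansive $T_i$, all $M\ge1$, all $N\in(L,2L]$ and all points $w_L,\dots,w_N$ with $\|w_n\|\le M$ and $\|w_{n+1}-T_{r(n)}w_n\|\le\sigma_L$,

$$\Big|\sum_{n=L+1}^N\langle w_n,e_n\rangle\Big|\le CM\theta_L.\tag{8}$$

It suffices to treat one coordinate $\xi_n=\langle e_n,v\rangle/\sigma_L\in[-1,1]$, where $\|v\|=1$.

First replace the $\xi_n$, $L<n\le2L$, by arbitrary signs $\omega_n$. Cut $(L,2L]$ into consecutive segments $(a,a+K]$ and a shorter remainder. Each segment has a *word* $(r(a),\dots,r(a+K-1))$ and a *pattern* $(\omega_{a+1},\dots,\omega_{a+K})$. Among the first $l$ segments, let $\nu_l(u)$ have the word $u$, and let $\nu_l(u,\pi)$ of these have the pattern $\pi$. Put

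$$\Delta(\omega)=2^K\sum_{u,\pi}\max_l|\nu_l(u,\pi)-2^{-K}\nu_l(u)|.$$

All but at most $\Delta(\omega)$ of the segments contained in $(L,N]$ can be grouped into *cubes*. A cube consists of $2^K$ segments with the same word and distinct patterns.

In a given cube, let $(a,a+K]$ be the segment with pattern $\pi$, and set $z_k(\pi)=T_{r(a+k-1)}\cdots T_{r(a)}w_a$. Then $\|z_k(\pi)-w_{a+k}\|\le K\sigma_L\le1$. Since the word is the same throughout the cube, Lemma 2 applies to $z_k/(2M)$. There are at most $L/(K2^K)$ cubes, and so

$$\Big|\sum_{n=L+1}^N\omega_n\langle w_n,v\rangle\Big|\le CML\frac{\log K}{\sqrt K}+LK\sigma_L+MK(\Delta(\omega)+1).\tag{9}$$

By Doob's inequality, the uniform average of $\Delta$ is at most $2(4m)^K\sqrt L\le2L^{3/4}$. Consider the probability weights $P(\omega)=\prod_n(1+\omega_n\xi_n)/2$. The martingale property gives $\mathbb EP(\omega)=2^{-L}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely

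$$\sum_\omega P(\omega)\Delta(\omega)\le L^{7/8}\quad\text{for all large }L.$$

This event does not involve the mappings. Since $\sum_\omega P(\omega)\omega_n=\xi_n$, averaging (9) with these weights proves (8).

Fix a realization for which the claim holds. We may assume that $0$ is a common fixed point. Let $\{x_n\}$ satisfy (5) from a large power of two $L_0$ onward, and put $M_N=\max\{1,\|x_{L_0}\|,\dots,\|x_N\|\}$. By (6) and (8),

$$M_N^2\le1+\|x_{L_0}\|^2+CM_N\sum_L\theta_L.$$

Thus $\{x_n\}$ is bounded by some $M\ge1$. So is the exact orbit $\{y_n\}$ issuing from $x_{L_1}$, for any power of two $L_1\ge L_0$. Applying (8) to both sequences, we obtain

$$\|x_n-y_n\|^2\le2\sum_{j=L_1+1}^n\langle x_j-y_j,e_j\rangle\le CM\sum_{L\ge L_1}\theta_L.$$

The last sum tends to $0$ as $L_1\to\infty$. □

Some restriction on the directions of the errors is needed. Let $e_n=\sigma_nf_n$, where $\{f_n\}$ is an orthonormal basis and $\sum\sigma_n=\infty$. Consider the linear mapping which sends $f_n$ to $f_{n+1}$, except on a sufficiently sparse infinite set of indices, where it sends $f_n$ to $0$. It satisfies (P), but its inexact orbit from $0$ violates (1).

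Up to the factor $\log\log n$, condition (7) is optimal.

**Theorem 5.** *Let $\sigma_n>0$ be nonincreasing, with $\sigma_n\sqrt{\log n}$ bounded and $\sum_{n\ge2}\sigma_n/\sqrt{\log n}=\infty$. Let $v\in\ell^2$ be a unit vector. There is an admissible control with $m=3$ which has the following property. For every sequence of signs $\{\xi_n\}$ there are nonexpansive $T_1,T_2,T_3:\ell^2\to\ell^2$ fixing $0$ such that all exact orbits converge to $0$, but some solution of (5) with $e_n=\sigma_n\xi_nv$ violates (1).*

*Proof.* We use a variant of Champernowne's sequence. List the binary expansions of $1,2,3,\dots$, each followed by a marker. Replace the digit $0$, the digit $1$ and the marker by the words $12$, $112$ and $1112$, respectively. In the resulting sequence $a_0a_1\dots$, any four consecutive terms include both letters.

Put $a_n=0$ for $n<0$, and let $W(n,k)=(a_{n-k},\dots,a_{n-1})$ for $n,k\ge0$. Let $K_n=\lceil C\log(n+2)\rceil$ with $C$ large. For $k\ge K_n$, the word $W(n,k)$ contains either a zero or two complete markers, and therefore determines $n$. For $n\ne j$, let $h(n,j)$ be the number of $k\ge0$ with $W(n,k)=W(j,k)$. All such $k$ are less than $\min\{K_n,K_j\}$, and

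$$h(n+1,j+1)=h(n,j)+1\quad\text{if }a_n=a_j.\tag{10}$$

Choose $R_n=(C_1\log(n+n_1))^{1/2}$ so that $R_n^2\ge K_n+1$ and $R_{n+1}^2-R_n^2\le1/16$. Let $H$ have an orthonormal basis consisting of $v$, vectors $f_W$ indexed by finite words, and vectors $g_n$. For signs $s_n$ to be chosen later, put

$$\zeta_n=\tfrac14s_nv+\sum_{k<K_n}f_{W(n,k)}+\beta_ng_n,$$

where $\beta_n>0$ is determined by $\|\zeta_n\|=R_n$. On the cone $Z_n=\{\lambda(\zeta_n+\epsilon v):\lambda\ge0,\ |\epsilon|\le1/4\}$ define

$$U_{a_n}x=\|x\|\,\zeta_{n+1}/R_{n+1}.$$

Distinct cones meet only at $0$. The mappings $U_1,U_2$ preserve norms and are nonexpansive on each cone. Suppose that $n\ne j$ and $a_n=a_j=a$. Put $h=h(n,j)$, $x=\zeta_n+\epsilon v$ and $y=\zeta_j+\epsilon'v$, where $|\epsilon|,|\epsilon'|\le1/4$. Then $\|x\|^2\ge R_{n+1}^2-1/8$ and $R_{n+1}^2\ge h+1$, and likewise for $y$. By (10),

$$\langle U_ax,U_ay\rangle\ge\Big(1-\frac1{8(h+1)}\Big)\Big(h+1-\frac1{16}\Big)\ge h+\frac14\ge\langle x,y\rangle.$$

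By homogeneity, $U_1$ and $U_2$ are nonexpansive on their domains. Extend them to $H$. Identify $\ell^2$ with $H\oplus H$ so that the errors are parallel to $(v,0)$, and set

$$T_a(x,y)=(0,U_ax)\quad(a=1,2),\qquad T_3(x,y)=(y,x/2).$$

The control consists of rounds $n=0,1,\dots$. A *short* round applies $T_{a_n},T_3$, and a *long* round applies $T_{a_n},T_3,T_3,T_3$. Any such control is admissible. Put $A=\sup_{n\ge1}16R_n\sigma_n$ and $\gamma_n=\sigma_{4n+4}/(4R_{n+1})$. Since $\sum\gamma_n=\infty$, we can choose infinitely many long rounds, each preceded by a run of short rounds whose $\gamma_n$ add up to at least $2A$. This choice does not depend on $\{\xi_n\}$. As $T_3^2=\frac12\mathrm{Id}$, all exact orbits tend to $0$.

Let $t_n\in[2n,4n]$ be the time at which round $n$ begins. Take $s_0=1$ and $s_n=\xi_{t_n}$. Start at $x_0=(A\zeta_0/R_0,0)$, and let $z_n$ be the first component of $x_{t_n}$. In a short round and in a long round we have, respectively,

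$$z_{n+1}=U_{a_n}z_n+\sigma_{t_{n+1}}s_{n+1}v,\qquad z_{n+1}=\tfrac12U_{a_n}z_n+\epsilon v\ \ \text{with }|\epsilon|\le2\sigma_{n+1}.$$

If $z_n\in Z_n$ and $\|z_n\|\ge A$, then in both cases $z_{n+1}\in Z_{n+1}$. Moreover, $\|z_{n+1}\|\ge\|z_n\|+\gamma_n$ in the first case, and $\|z_{n+1}\|\ge\|z_n\|/2-A/8$ in the second. By induction, the norm is at least $3A$ before each long round, and $\|z_n\|\ge A$ for all $n$. Finally, $\|x-T_3x\|\ge\frac12\|x-T_3^2x\|=\|x\|/4$, so (1) fails. □

## 4 Periodic controls in Hilbert space

Below, $J$ denotes a finite interval of integers, and finite sequences are extended by zero. A finite complex sequence $\{c_n\}$ is *$\sigma$-flat* if for all $J$, all real $\theta$ and all natural numbers $s$,

$$\Big|\sum_{n\in J}c_ne^{\mathrm in\theta}\Big|\le\sigma|J|^{1/2},\qquad\sum_{h=1}^s\max_{|J|\le s}\Big|\sum_{n\in J}c_n\bar c_{n+h}\Big|\le\sigma^2s^{3/2}.\tag{11}$$

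We call $\{e_n\}\subset H$ *noise-like of order $\alpha$* if $e_n=\sum_{l=1}^d(\operatorname{Re}c_n^l)v_l$ with fixed vectors $v_l$, and the restriction of each $c^l$ to $(L,2L]$ is $CL^{-\alpha}$-flat for every power of two $L$.

We give two examples. Let $\xi_0,\dots,\xi_L\in[-1,1]$ be martingale differences. For large $L$, with probability at least $1-1/L$,

$$\Big|\sum_{n\in J}\xi_ne^{\mathrm in\theta}\Big|\le|J|^{1/2}\log L,\qquad\Big|\sum_{n\in J}\xi_n\xi_{n+h}\Big|\le|J|^{1/2}\log L\tag{12}$$

for all $J$, $\theta$ and $h\ge1$. This follows from Azuma's inequality and a union bound, with $\theta$ on a grid of mesh $L^{-2}$. Hence finite-dimensional martingale differences with $\|e_n\|\le Cn^{-\beta}$ are almost surely noise-like of every order $\alpha<\beta$.

The same orders are attained by $e_n=n^{-\beta}\cos(2\pi\sqrt2\,n^2)v$. Indeed, the points $2\sqrt2\,h$, $0\le h\le s$, are $c/s$-separated modulo $1$. Summing geometric progressions shows that, for $c_n=\exp(2\pi\mathrm i\sqrt2\,n^2)$, the second sum in (11) is $O(s\log 2s)$. Expanding the square of the first sum bounds that square by $O(|J|\log 2|J|)$. Partial summation inserts the weights $n^{-\beta}$.

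The next proof combines van der Corput differencing with the monotonicity of $\|T^nx-T^{n+h}x\|$ in $n$, a familiar tool of nonlinear ergodic theory [18].

**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $T:H\to H$ be nonexpansive, and let*

$$x_n=Tx_{n-1}+e_n,\qquad e_n=\sum_l(\operatorname{Re}c_n^l)v_l,\qquad1\le n\le L,$$

*where $\sum_l\|v_l\|\le1$ and each $c^l$ is $\sigma$-flat, $\sigma>0$. If $M\ge\max\{\|x_0-Tx_0\|,\,C_0\sigma L^{6/7}\}$, then*

$$\|x_n-T^nx_0\|^2\le C_0M\sigma L^{6/7},\qquad0\le n\le L.$$

*Proof.* By scaling, assume that $M=1$. Then $\|e_n\|\le\sigma\le L^{-6/7}$. Put $y_n=T^nx_0$. Let $N$ be the first index with $\|x_N-y_N\|>1$, or $N=L$ if there is none. Set $z_n=x_n-y_n$ for $0\le n\le N$ and $z_n=0$ otherwise, so that $\|z_n\|\le2$. By (6), for $n\le N$,

$$\|z_n\|^2\le2\sum_{j=1}^n\langle z_j,e_j\rangle\le2\max_l\Big\|\sum_{j=1}^nc_j^lz_j\Big\|,\tag{13}$$

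where the last norm is taken in the complexification of $H$.

Let $s=\lceil L^{2/7}\rceil$, and put $g_h(n)=\langle z_n,z_{n+h}\rangle$ for $1\le h\le s$. For $0\le n\le N-h$,

$$2g_h(n)=\|x_n-y_{n+h}\|^2+\|y_n-x_{n+h}\|^2-\|x_n-x_{n+h}\|^2-\|y_n-y_{n+h}\|^2.$$

Each of these four distances is at most $s+4\le5s$. By (6), each square increases by at most $20s\sigma$ per step. The variation of a nonnegative sequence is at most its first term plus twice the sum of its positive increments. Since $L\sigma\le s$, it follows that

$$\operatorname{Var}(g_h;\mathbb Z)\le C(s^2+Ls\sigma)\le Cs^2.\tag{14}$$

Fix $c=c^l$ and $n\le N$. Cut $[1,n]$ into at most $2L/s$ consecutive intervals $J$ of length $s$, the last possibly shorter. Let $J^*$ be $J$ together with the preceding $s$ integers, and put

$$A_k(J)=\sum_{j\in J}c_jz_{j-k},\qquad0\le k<s.$$

Plancherel's theorem and (11) give $\sum_k\|A_k(J)\|^2\le\sigma^2s\sum_{j\in J^*}\|z_j\|^2\le8\sigma^2s^2$. Choose $k$ with $\|A_k(J)\|^2\le8\sigma^2s$. Let $S_h$ be the $h$-th maximum in (11). Expanding $\|A_0(J)\|^2-\|A_k(J)\|^2$ and summing by parts, we obtain

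$$\begin{aligned}\|A_0(J)\|^2&\le12\sigma^2s+2\sum_{h=1}^s\Big|\sum_{j\in J\cap(J-h)}c_j\bar c_{j+h}\big(g_h(j)-g_h(j-k)\big)\Big|\\&\le12\sigma^2s+6\sum_{h=1}^sS_h\operatorname{Var}(g_h;J^*).\end{aligned}$$

Each integer belongs to at most two of the sets $J^*$. By (11) and (14),

$$\sum_J\|A_0(J)\|^2\le C\sigma^2(L+s^{7/2})\le C\sigma^2L.$$

The Cauchy–Schwarz inequality and (13) now yield $\|z_n\|^2\le C\sigma Ls^{-1/2}\le C\sigma L^{6/7}$. If $C_0\ge C$, then $\|z_N\|\le1$. Hence $N=L$, and the lemma follows. □

**Theorem 6.** *A sequence in $H$ which is noise-like of order $\alpha>6/7$ is harmless for all nonexpansive $T_1,\dots,T_m:H\to H$ and every periodic control. In particular, if (P) holds and the periodic control takes all $m$ values, then (1) holds whenever the errors in (5) are the sum of such a sequence and a summable one.*

*Proof.* First let $m=1$ and $T=T_1$. After rescaling the $c^l$, we may assume that $\sum_l\|v_l\|\le1$. On the block $(2^k,2^{k+1}]$, the quantity $C_0\sigma L^{6/7}$ of Lemma 3 equals $\theta_k=C2^{-k(\alpha-6/7)}$. Let (5) hold from time $2^{k_0}$ onward, and define

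$$M_{k_0}=\max\{\theta_{k_0},\|x_{2^{k_0}}-Tx_{2^{k_0}}\|\},\qquad\sqrt{M_{k+1}}=\sqrt{M_k}+\sqrt{\theta_k}.$$

Suppose that $\|x_{2^k}-Tx_{2^k}\|\le M_k$. By Lemma 3, throughout the $k$-th block $x_n$ stays within $\sqrt{M_k\theta_k}$ of the exact orbit issuing from $x_{2^k}$. At the end of the block, $\|x_n-Tx_n\|$ is then at most $M_k+2\sqrt{M_k\theta_k}\le M_{k+1}$, and the induction continues. The $M_k$ are bounded, and nonexpansiveness gives

$$\sup_{n\ge2^k}\|x_n-T^{n-2^k}x_{2^k}\|\le\sum_{j\ge k}\sqrt{M_j\theta_j}\to0.$$

Now let $r$ have period $p$. Index the coordinates of $H^p$ modulo $p$, and define a nonexpansive mapping by $(\mathbf Tu)_{j+1}=T_{r(j)}u_j$. Insert $e_n$ in coordinate $n$. Every solution of (5) is then the moving coordinate of an inexact orbit of $\mathbf T$, and the moving coordinate of an exact orbit of $\mathbf T$ is an exact orbit. The indicator of a residue class is a linear combination of sequences $e^{\mathrm in\theta}$, and multiplication by these preserves (11). So the lifted errors are noise-like of order $\alpha$, and the first case applies. □

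To show that $6/7$ is optimal, we first construct a finite piece of an inexact orbit.

**Lemma 4.** *Let $0<\epsilon<1/10$, and let $v\in\ell^2$ be a unit vector. For all large $L$ there are a real $L^{-6/7+2\epsilon}$-flat sequence $c_1,\dots,c_L$ and points $z_0,\dots,z_L\in\ell^2$ with the following property. If $z_n'=z_{n+1}-c_{n+1}v$ for $n<L$ and $z_L'=0$, then*

$$\|z_n'\|\le\|z_n\|\le3\log L,\qquad0<\|z_0\|\le3L^{-1}\log L,\qquad\|z_L\|\ge\log L,\tag{15}$$

$$\|z_n'-z_j'\|^2\le\|z_n-z_j\|^2+(n-j)^2L^{-1-\epsilon}.\tag{16}$$

*Proof.* Fix signs $\xi_0,\dots,\xi_L$ which satisfy (12). Put

$$s=\lceil L^{2/7+\epsilon}\rceil,\qquad\delta=L^{-1+\epsilon},\qquad p(k)=s^{-1}(1-|k|/s)^+.$$

For $0\le n,j\le L$, define

$$G_0(n,j)=\sum_{k\in\mathbb Z}p(k)\xi_{n-k}\xi_{j-k},\qquad G_1(n,j)=\sum_{k\ge0}\delta(1-\delta)^k\xi_{n-k}\xi_{j-k}.$$

All these entries lie in $[-1,1]$. The matrices $G_1$ and $G_0-s^{-1}\xi\xi^{\top}$ are positive semidefinite. Let $\phi=p/\|p\|_2$ and $W(h)=\sum_k\phi(k)\phi(k+h)\in[0,1]$. Since $\|p\|_2^2\ge1/(2s)$ and $\|p-p(\cdot+1)\|_2^2=2s^{-3}$,

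$$1-W(h)=\tfrac12\|\phi-\phi(\cdot+h)\|_2^2\le2h^2/s^2.\tag{17}$$

If a real sequence $\{t_n\}$ is supported in an interval of length $2s$, then Plancherel's theorem and (12) give

$$\sum_{n,j}t_nt_jG_0(n,j)=\sum_kp(k)\Big(\sum_nt_n\xi_{n-k}\Big)^2\le4\log^2L\sum_nt_n^2.$$

For arbitrary $\{t_n\}$, apply this to $t_n\phi(n-a)$ and sum over $a\in\mathbb Z$. We find that $4(\log L)^2\,\mathrm{Id}-\big(G_0(n,j)W(n-j)\big)_{n,j}$ is positive semidefinite.

Put $g=4\log^2L+1$ and

$$G(n,n)=g,\qquad G(n,j)=(1-W(n-j))G_0(n,j)+G_1(n,j)\quad(n\ne j).$$

The matrix $G-s^{-1}\xi\xi^\top$ is the sum of the three positive semidefinite matrices above and a nonnegative diagonal matrix. Hence there are $\zeta_0,\dots,\zeta_L\in\ell^2$ with Gram matrix $G$ and $\langle\zeta_n,v\rangle=s^{-1/2}\xi_n$.

Let $\sigma=s^{-1/2}-(s^{-1}-\delta)^{1/2}$. Then $2\sigma s^{-1/2}-\sigma^2=\delta$ and $\sigma\le\delta\sqrt s$. For $n<L$ put $\zeta'_n=\zeta_{n+1}-\sigma\xi_{n+1}v$, so that

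$$\langle\zeta_n',\zeta_j'\rangle=G(n+1,j+1)-\delta\xi_{n+1}\xi_{j+1}.$$

Thus $\|\zeta_n'\|^2=g-\delta$ and, for $h=|n-j|>0$,

$$\langle\zeta_n',\zeta_j'\rangle-G(n,j)=(1-W(h))\big(G_0(n+1,j+1)-G_0(n,j)\big)-\delta G_1(n,j).$$

The differences $p(k+1)-p(k)$ equal $\pm s^{-2}$ on two intervals of length $s$ and vanish elsewhere. By (12), the increment of $G_0$ is therefore at most $2s^{-3/2}\log L$ in absolute value. Partial summation gives $|G_1(n,j)|\le\delta\sqrt{L+1}\log L\le1/8$. In view of (17),

$$|\langle\zeta_n',\zeta_j'\rangle-G(n,j)|\le4h^2s^{-7/2}\log L+\delta/8\le\tfrac12h^2L^{-1-\epsilon}+\delta/8.$$

Finally, put $a_n=L^{-1+n/L}$, $z_n=a_n\zeta_n$ and $c_n=a_n\sigma\xi_n$. For $n<L$ we have $z_n'=L^{1/L}a_n\zeta_n'$. Since $(L^{2/L}-1)g\le\delta/8$ for large $L$, it follows that for distinct $n,j<L$,

$$\|z_n\|^2-\|z_n'\|^2\ge\tfrac78\delta a_n^2,\qquad\langle z_n',z_j'\rangle-\langle z_n,z_j\rangle\ge-a_na_j\big(\tfrac14\delta+\tfrac12h^2L^{-1-\epsilon}\big).$$

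These relations imply (15), and (16) for $n,j<L$. If $j<L$, then $2\langle z_L,z_j\rangle\le4\le\|z_L\|^2$, so $\|z_L-z_j\|\ge\|z_j\|\ge\|z_j'\|$. This is the remaining case of (16). By (12) and partial summation, $\{c_n\}$ is $(\sigma\log L)$-flat, and $\sigma\log L\le L^{-6/7+2\epsilon}$. □

**Theorem 7.** *For each $\alpha\in(0,6/7)$ there are a nonexpansive mapping $T:\ell^2\to\ell^2$ satisfying (P) and a noise-like sequence $\{e_n\}$ of order $\alpha$, parallel to one vector, such that every solution of $x_{n+1}=Tx_n+e_{n+1}$ satisfies*

$$\limsup_{n\to\infty}\|x_n-Tx_n\|=\infty.$$

*Proof.* We work in $\mathbb R\oplus\ell^2$ and absorb the last term of (16) by a slowly decelerating motion of the first coordinate. Let $\tau(t)=t+1/\log t$ for $t\ge3$. Since $\tau'(t)=1-1/(t\log^2t)\in(0,1)$,

$$(t'-t)^2-(\tau(t')-\tau(t))^2\ge\frac{(t'-t)^2}{t'\log^2t'},\qquad3\le t\le t'.\tag{18}$$

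Put $t_0=3$ and $t_{n+1}=\tau(t_n)$. Then $t_n\sim n/\log n$.

Choose $\epsilon\in(0,1/10)$ with $6/7-2\epsilon\ge\alpha$. For $k\ge k_0$, with $k_0$ large, apply Lemma 4 with $L=L_k=8^k$, and mark the resulting objects by the superscript $k$. Let

$$E_k=\{(t_{L_k+n},z_n^k):0\le n\le L_k\},$$

and let $B_k$ be the closed ball of radius $k$ about $(t_{4L_k},0)$. On $E_k$ define

$$T(t_{L_k+n},z_n^k)=(t_{L_k+n+1},(z_n^k)').$$

On the half-line $[3,\infty)\times\{0\}$ and on the balls $B_k$, define $T(t,z)=(\tau(t),0)$.

We check that $T$ is nonexpansive on this domain. It never increases the norm of the second component. This settles the pairs with one point on the half-line, and pairs in the same ball are immediate. For two points of $E_k$, the right-hand side of (18) is at least $c(n-j)^2/(L_k\log^4L_k)$, which exceeds the last term of (16). Finally, suppose that the points lie in two different sets among the $E_k$ and $B_k$, and let $k$ be the larger index. Their first coordinates satisfy $t'-t\ge t'/3$ and $t'\ge cL_k/k$. So (18) gives a gain of at least $cL_k/k^3$, while the second components of the images have norm $O(k)$. Hence $T$ is nonexpansive, and we extend it to the whole space.

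Every exact orbit stays within a bounded distance of the exact orbit $\{(t_n,0)\}$. It therefore enters some ball $B_k$, and afterwards moves along the half-line with steps tending to $0$. Thus (P) holds.

Put $\tilde x_n=(t_n,z^k_{n-L_k})$ for $L_k\le n\le2L_k$, and $\tilde x_n=(t_n,0)$ otherwise. By (15), $\|\tilde x_n-T\tilde x_n\|\ge\log L_k$ at $n=2L_k$. Define $e_n=(0,c^k_{n-L_k}v)$ on each $(L_k,2L_k]$, and $e_n=0$ elsewhere. This sequence is noise-like of order $\alpha$. The errors of $\{\tilde x_n\}$ differ from $\{e_n\}$ only by the vectors $(0,z_0^k)$ at the times $L_k$, and these are summable. Consequently, every solution with errors $\{e_n\}$ stays within a bounded distance of $\{\tilde x_n\}$, and the theorem follows. □

We do not know whether Theorem 6 holds for $\alpha=6/7$, or whether the factor $\log\log n$ can be removed from (7).
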